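# The Price of Bandwidth Saturates at Θ̃(d^{3/2}/b): Distributed Online Convex Optimization on Sparse Networks with Oblivious Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization in dimension $d$, on a network of $N$ nodes and diameter $\Delta$ whose links carry $b$ bits per round. We assume full information feedback, an oblivious adversary, shared randomness and unrestricted local computation. For networks of bounded edge connectivity and every horizon $T\ge\Delta+d/b$, we determine the minimax regret, in the worst case over decision sets. For Lipschitz convex losses it is of order
$$N\Big(\sqrt{\Delta T}+\min\big\{\sqrt{dT/b},\ d^{3/2}/b\big\}\Big),$$
up to a factor $\ln^{5/2}(2d)$ on the last term. For Lipschitz strongly convex losses it is of order
$$N\Big(\Delta\ln\tfrac{2T}{\Delta}+\tfrac db\ln\big(2\min\{d,bT/d\}\big)\Big),$$
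up to absolute constants. In both cases the cost of compression essentially stops growing once each link has carried $d^2$ bits. The upper bounds hold on every connected graph.

## 1 Introduction

In distributed online convex optimization, each node $i$ of a network chooses a decision $x_i^t$ in a convex set $\mathcal K\subset\mathbb R^d$. It then learns a private loss $f_i^t$ and talks to its neighbors. Node $j$ is judged on the losses of the whole network:
$$\mathrm R(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_i^t(x_j^t)-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_i^t(x).$$
When $d$ is large, the messages must be compressed. Tu et al. [1] showed that compression preserves the rates $\sqrt T$ for convex losses and $\ln T$ for strongly convex losses. Their bounds are multiplied by a power of $1/\omega$, where the compressor satisfies $\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2$.

Later work reduced these factors to $\omega^{-1/2}$ and $\omega^{-1}$ and gave matching lower bounds [3, 4, 5, 6]. The network lower bound in [3], however, uses a compressor that erases whole messages, so it measures delay. A $b$-bit compressor has $\omega=O(b/d)$ by the Gaussian rate–distortion bound. The known guarantees on $b$-bit links therefore lose a factor $\sqrt{d/b}$ or $d/b$ at every horizon. This leaves the question behind [1]:

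*What is the least regret that any algorithm can achieve with $b$ bits per link per round?*

**Contributions.** We answer this question for full information feedback and an oblivious adversary, with shared randomness and unrestricted local computation.

- On every connected graph, the part of the regret due to bandwidth is at most $\tilde O(Nd^{3/2}/b)$ for convex losses and $O(N(d/b)\ln 2d)$ for strongly convex losses, whatever the hor(Theorem 1). No smoothness or similarity of the losses is assumed.
- We prove lower bounds for all randomized interactive protocols (Theorem 2). On graphs of bounded edge connectivity they match Theorem 1 for every $T\ge\Delta+d/b$. The match is within $\ln^{5/2}(2d)$ in the convex case and within constants in the strongly convex case.

Table 1: Regret divided by $N$. Here $\rho$ is the spectral gap of the gossip matrix, and $1/\omega=\Omega(d/b)$ on $b$-bit links. The last row uses the assumptions above.

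| | Convex | Strongly convex |
|---|---|---|
| [1] | $O(\max\{\omega^{-2}\rho^{-4}\sqrt N,\omega^{-4}\rho^{-8}\}\sqrt T)$ | same factor times $\ln T$ |
| [3, 4] | $\tilde O(\omega^{-1/2}\rho^{-1}\sqrt T)$ | $\tilde O(\omega^{-1}\rho^{-2}\ln T)$ |
| [5] | $\tilde O(\omega^{-1/2}\rho^{-1/4}\sqrt T)$ | $\tilde O(\omega^{-1}\rho^{-1/2}\ln T)$ |
| This paper | $O(\sqrt{\Delta T})+\tilde O(\min\{\sqrt{dT/b},d^{3/2}/b\})$ | $O(\Delta\ln T+\frac db\ln 2d)$ |

**Related work.** Compressed online gossip was also studied in [2], and optimal rates without compression are given in [7]. Van der Hoeven et al. [8] use $b$-bit links for a different notion of regret, and their bound also has a multiplicative cost. The lower bounds of [9] show that such a cost is necessary when each message quantizes one fresh gradient. They do not cover senders with memory. For i.i.d. data it is known that compression can be cheap, both for linear models [10] and for smooth objectives [11].

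Our algorithm uses several known devices:

- strongly log-concave exponential weights, as in lazy online optimization [12];
- playing the mean of weights built from surrogate losses [13], which is related to the center-of-gravity method;
- perturbing a decision inside an inscribed ellipsoid [14];
- interleaving copies of an algorithm to absorb delay [15].

The step specific to this paper is a nonlinear surrogate, described by two vectors, that pays for the compression noise of an entire block (Lemma 4). Our lower bound counts robustly independent vectors against a hidden random matrix, an idea from memory lower bounds [16]. Related instances with hidden curvature appear in [17].

## 2 Full Information Feedback over $b$-Bit Links

### 2.1 Problem formulation

**Assumption 1.** The graph is known, undirected and connected, with $N\ge2$ nodes and diameter $\Delta$. In round $t$, node $i$ plays $x_i^t\in\mathcal K$, observes $f_i^t$, and sends each neighbor a message in $\{0,1\}^b$, where $b\ge1$. Messages arrive before round $t+1$. The nodes share randomness, and local computation is free.

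**Assumption 2.** The set $\mathcal K$ is compact and convex, with nonempty interior and diameter $D$.

**Assumption 3.** The losses are fixed before the game. Each is convex and has a subgradient $\nabla f_i^t(x)$ of norm at most $G$ at every $x\in\mathcal K$.

**Assumption 4.** For some $\mu>0$ and all $x,y\in\mathcal K$,
$$f_i^t(y)\ge f_i^t(x)+\langle\nabla f_i^t(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.$$

When Assumption 4 is not imposed, we set $\mu=0$. In both cases $\mu D\le2G$. The nodes know $T$, $G$ and $\mu$.

### 2.2 Algorithm design

We use a standard one-bit sketch. Let $\|v\|\le\Gamma$, and let $z_1,\dots,z_m$ be shared independent uniform unit vectors. The sender draws independent signs $\epsilon_r$ of mean $\|v\|/\Gamma$ and transmits the $m$ bits $B_r=\epsilon_r\operatorname{sign}\langle v,z_r\rangle$. The receivers form
$$Q_{m,\Gamma}(v)=\frac{\Gamma}{mc_d}\sum_{r=1}^mB_rz_r,$$
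where $c_d\ge\sqrt{2/(\pi d)}$ is the mean absolute value of a coordinate of $z_1$. Every call uses fresh randomness. By rotational symmetry,
$$\mathbb EQ_{m,\Gamma}(v)=v,\qquad \mathbb E\|Q_{m,\Gamma}(v)-v\|^2\le\frac{\pi d}{2m}\Gamma^2.\tag{1}$$

All nodes will play the same point. Each algorithm runs in two copies that take turns, so that one copy can communicate while the other plays. A *leader* is a uniformly random node, drawn afresh from the shared randomness.

The first algorithm is routine and serves for short horizons.

> **Algorithm 1** (one copy). Periods have $P=\Delta+\lceil d/b\rceil$ rounds. Start from any $y_1\in\mathcal K$. In the copy's $k$-th period:
>
> 1. All nodes play $y_k$. A leader sums its subgradients at $y_k$ over the period, obtaining $g$.
> 2. During the other copy's period, the leader sends $Q_{d,PG}(g)$ to all nodes.
> 3. All nodes set $y_{k+1}$ to the projection of $y_k-\eta_kQ_{d,PG}(g)$ onto $\mathcal K$.

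The second algorithm is used only when $b\Delta<d$. Put
$$m=b\Delta,\qquad q=\lceil\log_2(4dT^2)\rceil,$$
and let $n=2^H$ be the least power of two with $n\ge2dq/m$. A *slot* has $\tau=4\Delta$ rounds. A *block* has $n$ slots, that is, $L=n\tau$ rounds. Then
$$L\le16dq/b,\qquad 1\le H\le2q.\tag{2}$$
Odd rounds form a *fast channel* and even rounds form a *slow channel*. Given $\lambda>0$ and $x_0\in\mathcal K$, define
$$M=10^5HLG,\qquad\beta=\lambda/M^2,\qquad\gamma=88\beta,\qquad\lambda_k=\lambda+(k-1)\mu L/2 .$$

> **Algorithm 2** (one copy). In the copy's $k$-th block:
>
> 1. Let $\nu_k$ be the probability measure on $\mathcal K$ with density proportional to
> $$\exp\Big(-\beta\Big[\tfrac\lambda2\|x-x_0\|^2+\sum_{l<k}\hat\phi_l(x)\Big]\Big).$$
> Let $c$ be its mean and $A$ the symmetric square root of its covariance. Put $\Gamma=\tau G/\sqrt{\beta\lambda_k}$.
> 2. In slot $s=0,\dots,n-1$:
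>    - Set $\tilde w_s=-\gamma\sum_{0\le r\le s-2}Q_{m,\Gamma}(Ah_r)$. Set $w_s=\tilde w_s$ if $\|\tilde w_s\|\le1/100$, and $w_s=0$ otherwise. All nodes play $\hat x_s=c+Aw_s$.
>    - Draw a leader, and let $F_s$ be the sum of its losses over the slot. The leader computes $h_s=\nabla F_s(c)$ and $g_s=\nabla F_s(\hat x_s)$.
>    - If $s\le n-3$, the leader sends $Q_{m,\Gamma}(Ah_s)$ to all nodes on the fast channel during slot $s+1$.
> 3. With shared randomness, draw $a$ uniformly from $\{0,\dots,H-1\}$. Split the slots into consecutive intervals of length $2^a$. Include each interval in a set $J$ independently with probability $1/2$. Define
> $$S=\sum_sh_s,\qquad v=\frac12\sum_{s\in J}(g_s-h_s),$$
> $$\phi_k(x)=\langle S,x-c\rangle+\langle v,x-c\rangle_++\frac{\mu L}4\|x-c\|^2.$$
> 4. Each leader rounds the coordinates of its terms in $S$ and $v$ toward zero, to multiples of $G/(T\sqrt d)$. During the other copy's block, the network adds the rounded terms on the slow channel. Let $\hat\phi_k$ be $\phi_k$ with these two sums in place of $S$ and $v$.

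Here $r_+=\max\{r,0\}$. Lemma 1 shows that all decisions are feasible and all messages arrive in time.

**Remark 1.** Updating $\nu_k$ only once per block costs about $\beta\|AS\|^2$. For linear losses, the sketched descent in Step 2 earns this amount back. For nonlinear losses the sketch noise does harm, but only to the extent that $g_s$ differs from $h_s$. The kink $\langle v,x-c\rangle_+$ turns that same difference into a gain for the exponential weights.

The exponent $3/2$ arises as follows, ignoring logarithms. The ellipsoid $\{c+Aw:\|w\|\le1\}$ has radius up to $D/\sqrt d$. Gradient descent with stepsize $1/\lambda$ travels up to $LG/\lambda$ in a block of $L\approx d/b$ rounds. Staying inside the ellipsoid leads to the choice $\lambda D^2\gtrsim GDd^{3/2}/b$.

### 2.3 Regret bounds

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge\Delta+d/b$. Algorithms 1 and 2 can be combined so that the following bounds hold for every node $j$, with an absolute constant $C$.*

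*(i) (Convex case)*
$$\mathbb E\,\mathrm R(j,T)\le CNGD\left(\sqrt{\Delta T}+\min\left\{\sqrt{\frac{dT}b},\ \frac{d^{3/2}\ln^{5/2}(2d)}b\right\}\right).$$

*(ii) (Strongly convex case) If Assumption 4 also holds, then*
$$\mathbb E\,\mathrm R(j,T)\le\frac{CNG^2}\mu\left(\Delta\ln\frac{2T}\Delta+\frac db\ln\Big(2\min\Big\{d,\frac{bT}d\Big\}\Big)\right).$$

In case (i) we run whichever algorithm has the smaller bound. In case (ii) we start with Algorithm 1 and switch to Algorithm 2 if the horizon is long enough.

## 3 Lower Bounds

Let $\kappa$ be the edge connectivity of the graph. It is at most the minimum degree, so $\kappa=O(1)$ for rings, trees, planar grids and all graphs with $O(N)$ edges.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold, put $B=\kappa b$, and let $T\ge\Delta+d/B$. Let $\mathcal K$ be the Euclidean ball of diameter $D$ centered at the origin. For every randomized algorithm:*

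*(i) (Convex case) There are losses satisfying Assumption 3 and a node $j$ such that*
$$\mathbb E\,\mathrm R(j,T)\ge c_0NGD\left(\sqrt{\Delta T}+\min\left\{\sqrt{\frac{dT}B},\ \frac{d^{3/2}}B\right\}\right).$$

*(ii) (Strongly convex case) If $D=G/(3\mu)$, there are losses satisfying Assumptions 3 and 4 and a node $j$ such that*
$$\mathbb E\,\mathrm R(j,T)\ge\frac{c_0NG^2}\mu\left(\Delta\ln\frac{2T}\Delta+\frac dB\ln\Big(2\min\Big\{d,\frac{BT}d\Big\}\Big)\right).$$

The hard losses are distances to nested affine subspaces of $\{(y,Uy)\}$, where the matrix $U$ is known on only one side of a cut. Each stage fixes one more coordinate of $y$ to a random sign. To keep up, a node on the other side needs $\Omega(d)$ new bits about $U$ per stage. This can go on for $\Omega(d)$ stages.

**Remark 2.** Suppose $\kappa=O(1)$ and $b\Delta<d$. By Theorems 1 and 2, the minimax regret for convex losses, in units of $NGD$, has three phases.

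| Horizon | Minimax regret |
|---|---|
| $\Delta+d/b\le T\le d^2/b$ | $\Theta(\sqrt{dT/b})$ |
| $d^2/b\le T\le d^3\ln^5(2d)/(b^2\Delta)$ | $\tilde\Theta(d^{3/2}/b)$ |
| $T\ge d^3\ln^5(2d)/(b^2\Delta)$ | $\Theta(\sqrt{\Delta T})$ |

Throughout the middle phase, the minimax regret grows by at most a polylogarithmic factor.

## 4 Conclusions

On sparse networks with oblivious losses, the price of bandwidth saturates at $\tilde\Theta(Nd^{3/2}/b)$ for convex losses and at $\Theta(N(d/b)\ln2d)$ for strongly convex losses.

The result has limits. A factor $\ln^{5/2}(2d)$ remains in the middle phase, and our bounds need not match on highly connected graphs. Algorithm 2 uses two subgradients per round and exact moments of log-concave measures, and we claim no bound on its running time. We make no claim for adaptive adversaries or bandit feedback.

## A Basic Inequalities

**Fact 1** ([18, Section 5]). *Let $W$ be log-concave with mean zero and identity covariance, and let $Y=\langle e,W\rangle$ with $\|e\|=1$. Then $Y$ has density at most $1$, and $\mathbb P(|Y|>r)\le e^{1-r}$. Consequently,*
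$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\tfrac18,\qquad\mathbb E\big[Y^2e^{|Y|/2}\big]\le16e<44.$$

**Fact 2** (Brascamp–Lieb [19]). *If a density on $\mathcal K$ is proportional to $e^{-V}$ and $V$ is $\alpha$-strongly convex, then its covariance is at most $I/\alpha$.*

**Fact 3** (Pinelis [20]). *Let $X_i$ be independent mean-zero vectors in a Hilbert space, with $\|X_i\|\le b_i$. Then*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ib_i^2}\Big).$$

**Fact 4** (Khintchine–Kahane [21]). *For independent uniform signs $\epsilon_i$ and Euclidean vectors $v_0,v_1,\dots$,*
$$\mathbb E\Big\|v_0+\sum_{i\ge1}\epsilon_iv_i\Big\|\ge\mathbb E\Big\|\sum_{i\ge1}\epsilon_iv_i\Big\|\ge\Big(\tfrac12\sum_{i\ge1}\|v_i\|^2\Big)^{1/2}.$$

**Fact 5** ([22]). *A $p\times K$ matrix $U$ with independent $\mathcal N(0,1/p)$ entries has expected operator norm at most $1+\sqrt{K/p}$.*

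## B Proofs of Section 2

Write $\bar f^t=\frac1N\sum_if_i^t$, and let $u$ minimize $\sum_{t\le T}\bar f^t$ over $\mathcal K$. The point $u$ is deterministic. We bound the regret against $u$ for the losses $\bar f^t$, which equals $\mathrm R(j,T)/N$.

To complete the last pair of periods or blocks, we append rounds in which every node has the loss $\frac1T\sum_{t\le T}\bar f^t$. These rounds satisfy the assumptions and do not affect earlier decisions. They add nonnegative regret against $u$.

**Lemma 1.** *Algorithm 1 obeys Assumption 1. So does Algorithm 2 if $L\le T$. Moreover, $\|Ah_s\|,\|Ag_s\|\le\Gamma$ in Algorithm 2.*

*Proof.* By pipelining along shortest paths, one node can send $k$ bits to all nodes in $\Delta+\lceil k/b\rceil$ rounds. This covers Algorithm 1. It also covers the fast channel, which has $2\Delta$ rounds per slot.

In Step 4, each coordinate of each sum is an integer multiple of $G/(T\sqrt d)$. The integer has magnitude at most $T^2\sqrt d<2^{q-1}$. It therefore suffices to add $2d$ words modulo $2^q$.

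Send the words up a breadth-first tree, least significant bit first. Each node adds the incoming streams to its own as they arrive, keeping the carry. The root streams the result back down. This takes at most $2\Delta+\lceil2dq/b\rceil\le2\Delta n$ rounds, and a block has $2\Delta n$ slow rounds.

Fact 2 gives $\|A\|\le(\beta\lambda_k)^{-1/2}$, which implies the two norm bounds. By Fact 1, the support function of $A^{-1}(\mathcal K-c)$ is at least $1/8$ in every unit direction. This set therefore contains the ball of radius $1/8$, so $\hat x_s\in\mathcal K$. □

**Lemma 2.** *Consider one copy of Algorithm 1 over $K$ periods.*

*(i) With $\eta_k=D/(PG\sqrt{3K})$, its expected regret is at most $GDP\sqrt{3K}$.*

*(ii) Under Assumption 4 and with $\eta_k=1/(\mu Pk)$, its expected regret is at most*
$$\frac{3PG^2}{2\mu}(1+\ln K)-\frac{\mu PK}2\,\mathbb E\|y_{K+1}-u\|^2.$$

*Proof.* Given $y_k$, the sketch is an unbiased estimate of the sum of $\nabla\bar f^t(y_k)$ over the period. By (1), its second moment is at most $3P^2G^2$. Put $r_k=\mathbb E\|y_k-u\|^2$. Since projection is nonexpansive, the expected regret of period $k$ is at most
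$$\frac{r_k-r_{k+1}}{2\eta_k}-\frac{\mu P}2r_k+\frac32\eta_kP^2G^2 .$$
Summing over $k$ gives both claims. □

The next lemma shows that $\phi_k$ is a valid surrogate.

**Lemma 3.** *In block $k$ of Algorithm 2,*
$$\sum_s\big(F_s(\hat x_s)-F_s(u)\big)\le\sum_s\langle Ag_s,w_s\rangle-\phi_k(u).$$

*Proof.* Define
$$Z_s=F_s(u)-F_s(\hat x_s)+\langle g_s,\hat x_s-c\rangle-\langle h_s,u-c\rangle.$$
The subgradient inequality at $\hat x_s$ gives $Z_s\ge\langle g_s-h_s,u-c\rangle$. The inequality at $c$, together with $F_s(c)\ge F_s(\hat x_s)-\langle g_s,\hat x_s-c\rangle$, gives $Z_s\ge\frac{\mu\tau}2\|u-c\|^2\ge0$. Hence
$$Z_s\ge\tfrac12\langle g_s-h_s,u-c\rangle_++\tfrac{\mu\tau}4\|u-c\|^2.$$
Sum over $s$ and use $\sum_s(r_s)_+\ge(\sum_{s\in J}r_s)_+$. □

The main step bounds the cost of a block by a quantity linear in $L$. Playing $c$ throughout the block could cost an amount quadratic in $L$.

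**Lemma 4.** *Condition on the history before block $k$ and on the leaders of that block. Then*
$$\mathbb E\left[\sum_s\langle Ag_s,w_s\rangle+\frac1\beta\ln\int e^{-\beta\phi_k}\,d\nu_k\right]\le\frac{1600\,\Delta G^2L}{\lambda_k}.$$

*Proof.* Since the losses are oblivious, the conditioning fixes $c$, $A$ and every $h_s$. Put
$$\theta=\gamma n\Gamma=88LG\sqrt{\beta/\lambda_k}\le\frac1{1000H}.$$
For $0\le a<H$, let $\mathcal I_a$ be the partition of the slots into consecutive intervals of length $2^a$. Define
$$e_I=\sum_{s\in I}A(g_s-h_s),\qquad V_a=\Big(\sum_{I\in\mathcal I_a}\|e_I\|^2\Big)^{1/2},\qquad\bar V=\frac1H\sum_{a=0}^{H-1}V_a.$$

*Step 1: the gain from the kink.* Write a sample from $\nu_k$ as $c+AW$, so that Fact 1 applies to $W$. The quadratic term of $\phi_k$ is nonnegative, so
$$\phi_k(c+AW)\ge\psi:=\langle AS,W\rangle+\langle Av,W\rangle_+ .$$
By Fact 1, $\mathbb E_W\psi\ge\|Av\|/8$.

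Let $\zeta=\|AS\|+\|Av\|\le2n\Gamma$, and note that $\beta\zeta\le1/2$. The quantity $|\psi|$ is at most $\zeta$ times a convex combination of two variables of the form $|Y|$ in Fact 1. The function $r^2e^{r/2}$ is increasing and convex on $[0,\infty)$, so $\mathbb E_W[\psi^2e^{\beta|\psi|}]\le44\zeta^2$. Using $e^{-r}\le1-r+\frac12r^2e^{|r|}$, we obtain
$$\frac1\beta\ln\int e^{-\beta\phi_k}d\nu_k\le-\frac{\|Av\|}8+44\beta\big(\|AS\|^2+\|Av\|^2\big)\le\frac\gamma2\|AS\|^2-\frac{\|Av\|}{16}.$$
The last step uses $44\beta\|Av\|\le\theta/2\le1/16$.

Given the sketches and the level $a$, we have $Av=\frac14\sum_{I\in\mathcal I_a}(1+\epsilon_I)e_I$ with independent uniform signs $\epsilon_I$. Fact 4 gives $\mathbb E\|Av\|\ge\mathbb E\bar V/(4\sqrt2)$. Since $64\sqrt2<100$,
$$\mathbb E\left[\frac1\beta\ln\int e^{-\beta\phi_k}d\nu_k\right]\le\frac\gamma2\|AS\|^2-\frac{\mathbb E\bar V}{100}.\tag{3}$$

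*Step 2: the gain from descent.* The sketches are unbiased, so
$$\mathbb E\sum_s\langle Ah_s,\tilde w_s\rangle=-\gamma\sum_{r\le s-2}\langle Ah_r,Ah_s\rangle\le-\frac\gamma2\|AS\|^2+\frac32\gamma n\Gamma^2.\tag{4}$$

*Step 3: regularity of the noisy path.* Let $\pi_a(s)=2^a\lfloor s/2^a\rfloor$. Since $\tilde w_0=0$,
$$\tilde w_s=\sum_{a=0}^{H-1}\big(\tilde w_{\pi_a(s)}-\tilde w_{\pi_{a+1}(s)}\big).$$
The $a$-th term is constant on each $I\in\mathcal I_a$. Call its value $\xi_I$, and concatenate these values into one vector $\xi^a=(\xi_I)_{I\in\mathcal I_a}$. Each $\xi_I$ is $-\gamma$ times a sum of at most $2^a$ sketches. At a fixed level, each sketch occurs in at most one $\xi_I$.

It follows that $\|\mathbb E\xi^a\|^2\le(n/2^a)(\gamma2^a\Gamma)^2\le\theta^2$. Moreover, $\xi^a-\mathbb E\xi^a$ is a sum of at most $nm$ independent mean-zero vectors, one per transmitted bit. Each has norm at most $\gamma\Gamma\sqrt{2\pi d}/m$. The squares of these bounds add up to at most
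$$2\pi\gamma^2\Gamma^2nd/m\le\pi\theta^2/q .$$
Fact 3 therefore gives $\mathbb P(\|\xi^a\|>10\theta)\le2e^{-12q}$.

Let $\mathcal E$ be the event that $\|\xi^a\|\le1/(100H)$ for every $a$. By (2),
$$\mathbb P(\mathcal E^c)\le2He^{-12q}\le n^{-2}.$$

*Step 4: the cost of the noise.* Let
$$X=\sum_s\langle Ag_s,w_s\rangle-\sum_s\langle Ah_s,\tilde w_s\rangle.$$
On $\mathcal E$, every $\tilde w_s$ has norm at most $1/100$, so $w_s=\tilde w_s$. By Cauchy–Schwarz,
$$X=\sum_a\sum_{I\in\mathcal I_a}\langle e_I,\xi_I\rangle\le\sum_aV_a\|\xi^a\|\le\frac{\bar V}{100}\qquad\text{on }\mathcal E.$$
On $\mathcal E^c$ we use $X\le2\Gamma\sum_s\|\tilde w_s\|$. By (1), $\mathbb E\|\tilde w_s\|^2\le2\theta^2$. Hence
$$\mathbb EX\le\frac{\mathbb E\bar V}{100}+2\Gamma n\cdot\sqrt2\,\theta\cdot\frac1n\le\frac{\mathbb E\bar V}{100}+3\gamma n\Gamma^2.\tag{5}$$

Add (3), (4) and (5). The terms in $\|AS\|^2$ and $\bar V$ cancel, leaving $\frac92\gamma n\Gamma^2=1584\,\Delta G^2L/\lambda_k$. □

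**Lemma 5.** *Suppose $L\le T$ and $KL\le2T$. Given $x_0$, the expected regret of one copy of Algorithm 2 over $K$ blocks is at most*
$$\frac\lambda2\|u-x_0\|^2+\frac{M^2dq}\lambda+\frac{\lambda D^2}T+8GD+1600\,\Delta G^2\sum_{k=1}^K\frac L{\lambda_k}.$$

*Proof.* Let $\Psi(x)=\frac\lambda2\|x-x_0\|^2+\sum_{k\le K}\hat\phi_k(x)$. Each $\hat\phi_k$ is $3LG$-Lipschitz on $\mathcal K$, because $\mu D\le2G$. On the set $(1-\frac1T)u+\frac1T\mathcal K$ we therefore have
$$\Psi\le\Psi(u)+\lambda D^2/T+6GD.$$
This set has volume $T^{-d}\operatorname{vol}\mathcal K$. The normalizing constant of $\nu_1$ is at most $\operatorname{vol}\mathcal K$. Telescoping the normalizing constants gives
$$-\frac1\beta\sum_{k=1}^K\ln\int e^{-\beta\hat\phi_k}d\nu_k\le\Psi(u)+\frac{d\ln T}\beta+\frac{\lambda D^2}T+6GD.\tag{6}$$

On $\mathcal K$ we have $|\hat\phi_k-\phi_k|\le2nGD/T$. Replace $\hat\phi_k$ by $\phi_k$ in the integrands of (6) and in $\Psi(u)$, keeping $\nu_k$ unchanged. This costs at most $4nKGD/T\le2GD$.

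Now apply Lemmas 3 and 4 and use $\ln T\le q$. This gives the stated bound for the expected sum of $F_s(\hat x_s)-F_s(u)$ over all slots of the copy. The leader of a slot is uniform and independent of that slot's decision, so this sum has the same expectation as the regret. □

**Proof of Theorem 1**

If $b\Delta\ge d$, then $P\le2\Delta$, and Lemma 2 proves both parts. Assume from now on that $b\Delta<d$, so that $d/b\le P\le3d/b$.

(i) (Convex case) By Lemma 2(i), Algorithm 1 has regret $O(GD\sqrt{dT/b})$. If $L\le T$, we may instead run Algorithm 2 with
$$\lambda=\big(G\sqrt{\Delta T}+M\sqrt{dq}\big)/D.$$
By Lemma 5 and (2), its regret is
$$O(\lambda D^2)=O\Big(GD\big(\sqrt{\Delta T}+d^{3/2}q^{5/2}/b\big)\Big).$$
If $L>T$, every algorithm meets this bound, because its regret is at most $GDT$.

It remains to replace $q$ by $\ln 2d$. If $T\le d^4$, then $q=O(\ln2d)$. If $T>d^4$, then $d^{3/2}q^{5/2}=O(\sqrt T)$.

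(ii) (Strongly convex case) Let $T_0$ be the least multiple of $2P$ with $T_0\ge M^2dq/G^2$. By (2), $L\le T_0=O(d^3q^5)$. Run Algorithm 1 for $\min\{T,T_0\}$ rounds. The positive terms in Lemma 2(ii) add up to
$$O\left(\frac{G^2}\mu\cdot\frac db\cdot\min\Big\{\ln\frac{2bT}d,\ \ln 2d+\ln q\Big\}\right).\tag{7}$$

If $T>T_0$, continue with Algorithm 2 and $\lambda=\mu T_0/2$. Each copy takes as $x_0$ the final iterate of the corresponding copy of Algorithm 1. The second copy's last sketch is sent on the slow channel, which is idle during the first block.

For each copy, the negative term in Lemma 2(ii) equals $-\frac\lambda2\mathbb E\|u-x_0\|^2$. It cancels the first term in Lemma 5. The next three terms of Lemma 5 are $O(G^2/\mu)$, by the choice of $T_0$ and because $\mu D\le2G$. Since $\lambda_k\ge k\mu L/2$, the last term is
$$O\Big(\frac{G^2}\mu\,\Delta\ln\frac{2T}\Delta\Big).$$

It remains to remove $\ln q$ from (7). If $\ln T\le d^2$, then $\ln q=O(\ln2d)$. Otherwise $d\ln q=O(\ln T)$, and $\ln T\le\Delta\ln(2T/\Delta)$. □

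## C Proofs of Section 3

We draw the losses at random, independently of the algorithm, and fix all random choices of the algorithm. Averaging then yields a deterministic loss sequence for the randomized algorithm.

Let $d\ge2$, $1\le K\le d/2$ and $p=d-K$. Write points of $\mathbb R^d$ as $(y,z)\in\mathbb R^K\times\mathbb R^p$. Let $U$ be a $p\times K$ matrix with independent $\mathcal N(0,1/p)$ entries, conditioned on $\|U\|\le4$. By Fact 5 and Markov's inequality, this event has probability at least $1/2$.

Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, independent of $U$. Given $\alpha_1\ge\dots\ge\alpha_K>0$, define the nested affine subspaces
$$\mathcal V_k=\{(y,Uy):\ y_i=\alpha_i\sigma_i\text{ for all }i\le k\}.$$

**Lemma 6.** *Let $x^1,\dots,x^K$ be random points of $\mathbb R^d$. Suppose that for every $k$, the tuple $(x^1,\dots,x^k)$ is a function of $(U,\sigma_1,\dots,\sigma_k)$ that takes at most $2^{dk}$ values. Then, with $\delta=2^{-37}$,*
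$$\mathbb E\sum_{k=1}^K\operatorname{dist}(x^k,\mathcal V_k)\ge\frac\delta8\sum_{k=1}^K\alpha_k.$$

*Proof.* Fix $k$. Call an index $l\le k$ *close* if $\operatorname{dist}(x^l,\mathcal V_l)<\delta\alpha_k$. We first show that the expected number of indices that are not close is at least $k/8$.

Write $x^l=(y^l,z^l)$. Obtain $\tilde y^l$ from $y^l$ by replacing its first $l$ coordinates with $\alpha_1\sigma_1,\dots,\alpha_l\sigma_l$. Suppose $l$ is close, and let $(y^*,Uy^*)$ be the nearest point of $\mathcal V_l$. Then $\|\tilde y^l-y^*\|\le\|y^l-y^*\|$, so
$$\|z^l-U\tilde y^l\|\le5\delta\alpha_k.$$

Let $l^-$ be the last close index before $l$. If there is none, let $l^-=0$, with $\tilde y^0=0$ and $z^0=0$. Call $l$ *surprising* if $\sigma_l\tilde y^{l^-}_l\le0$. The vector $\tilde y^{l^-}$ depends only on $U,\sigma_1,\dots,\sigma_{l-1}$. Each index is therefore surprising with probability at least $1/2$.

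Suppose $l$ is both close and surprising, and put $e^l=\tilde y^l-\tilde y^{l^-}$. This vector vanishes on coordinates $1,\dots,l^-$ and has $|e^l_l|\ge\alpha_k$. It also satisfies
$$\|Ue^l-(z^l-z^{l^-})\|\le10\delta\alpha_k.\tag{8}$$
If $l'>l$ is another such index, then $l\le(l')^-$, so $e^{l'}_l=0$. Thus $e^l$ is at distance at least $\alpha_k$ from the span of the later vectors $e^{l'}$.

Now fix the signs, a possible value of $(x^1,\dots,x^k)$, and a candidate set of close indices. These data determine the surprising indices and every quantity in (8) except $U$.

Under the unconditioned Gaussian law, reveal the vectors $Ue^l$ in decreasing order of $l$. Each is conditionally Gaussian with covariance at least $(\alpha_k^2/p)I$. A ball of radius $r$ in $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}r^p$. So each inequality (8) has conditional probability at most $(10\sqrt e\,\delta)^p\le2^{-32p}$.

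Take a union bound over the values and the candidate sets, and multiply by $2$ for the conditioning on $\|U\|\le4$. Since $p\ge d/2$, the probability that at least $k/4$ indices are both close and surprising is at most
$$2\cdot2^{dk}\cdot2^k\cdot2^{-4dk}\le1/8.$$
The expected number of such indices is thus at most $3k/8$. The expected number of indices that are not close is at least $k/2-3k/8=k/8$.

Finally, put $\alpha_{K+1}=0$. Every $r\ge0$ satisfies $r\ge\delta\sum_k(\alpha_k-\alpha_{k+1})\mathbf 1\{r\ge\delta\alpha_k\}$. Hence
$$\mathbb E\sum_l\operatorname{dist}(x^l,\mathcal V_l)\ge\delta\sum_k(\alpha_k-\alpha_{k+1})\frac k8=\frac\delta8\sum_k\alpha_k.\qquad\square$$

**Proof of Theorem 2**

It suffices to prove each of the two summands separately.

*The diameter terms.* This is the usual blocking argument, as in [7]. One endpoint $j$ of a diameter has $N'\ge N/2$ nodes at distance at least $\Delta/2$. Call these nodes far. Divide time into stages of $\lceil\Delta/2\rceil$ rounds. The decisions of $j$ in a stage cannot depend on the losses of far nodes in that stage. Fix a unit vector $e$.

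(i) In each complete stage $k$, give the far nodes the loss $G\sigma_k\langle e,x\rangle$, with independent uniform signs $\sigma_k$. All other losses are zero. Node $j$ has expected loss zero. By Fact 4, the best fixed point has expected loss $-\Omega(NGD\sqrt{\Delta T})$.

(ii) Draw $\vartheta$ uniformly from $[0,1]$, and then independent Bernoulli$(\vartheta)$ variables $\chi_k$. Give every node the loss $\frac\mu2\|x\|^2$. In stage $k$, add $-\frac N{N'}\frac{\mu D}2\chi_k\langle e,x\rangle$ at the far nodes. Gradients have norm at most $3\mu D/2\le G$.

Up to a constant, the network loss is $\frac{N\mu}2\|x-\frac D2\chi_ke\|^2$. Against the point $\frac D2\vartheta e$, each round of stage $k$ has expected regret at least
$$\frac{N\mu D^2}8\,\mathbb E\operatorname{Var}(\vartheta\mid\chi_1,\dots,\chi_{k-1})=\frac{N\mu D^2}{48(k+1)}.$$
Summing over rounds gives $\Omega\big((NG^2/\mu)\Delta\ln(2T/\Delta)\big)$.

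*The bandwidth terms.* If $d\le B$, these terms are at most a constant times the diameter terms. Assume $d>B$, and put
$$\ell=\lfloor d/B\rfloor,\qquad K=\min\{\lfloor d/2\rfloor,\lfloor T/\ell\rfloor\}\ge1.$$
Then $\ell\ge d/(2B)$ and $K\ge\frac13\min\{d,BT/d\}$.

Take a cut with $\kappa$ edges. Let its larger side have $N'\ge N/2$ nodes, and choose $j$ on the other side. The losses on the side of $j$ will be deterministic. So the decisions of $j$ are determined by the bits that cross the cut toward it.

Divide the first $K\ell$ rounds into $K$ stages of length $\ell$. Let $x^k$ be the average decision of $j$ in stage $k$. At most $d$ bits cross toward $j$ per stage, and the losses of stage $k$ will depend only on $U,\sigma_1,\dots,\sigma_k$. Lemma 6 therefore applies.

Let $u_k\in\mathcal V_k$ be the point with $y=(\alpha_1\sigma_1,\dots,\alpha_k\sigma_k,0,\dots,0)$, and let $u_0=0$. The point $u_K$ lies in every $\mathcal V_k$, and
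$$\|u_K-u_k\|^2\le17\sum_{i>k}\alpha_i^2.\tag{9}$$

(i) Take $\alpha_k=D/(10\sqrt K)$, so that $u_K\in\mathcal K$ by (9). In stage $k$, give each node on the larger side the loss $G\operatorname{dist}(x,\mathcal V_k)$. All other losses are zero. The point $u_K$ has zero loss. By Jensen's inequality and Lemma 6,
$$\mathbb E\,\mathrm R(j,T)\ge\frac{\delta}{160}NGD\,\ell\sqrt K=\Omega\left(NGD\min\left\{\sqrt{\frac{dT}B},\frac{d^{3/2}}B\right\}\right).$$

(ii) Take $\alpha_k=\varepsilon G/(\mu k)$ with $\varepsilon=\delta/544$. Then every $u_k$ lies in $\mathcal K$. Give every node the loss $\frac\mu2\|x\|^2$. In stage $k$, add
$$\frac G2\operatorname{dist}(x,\mathcal V_k)-\frac N{N'}\mu\langle u_k,x\rangle$$
at each node on the larger side. Subgradients have norm at most $G/2+3\mu D/2=G$. Up to a constant, the network loss is
$$\frac{N\mu}2\|x-u_k\|^2+\frac{N'G}2\operatorname{dist}(x,\mathcal V_k).$$
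After stage $K$, repeat the losses of that stage. Their sum is minimized at $u_K$, so the extra rounds add nonnegative regret against $u_K$. By Jensen's inequality, Lemma 6 and (9),
$$\mathbb E\,\mathrm R(j,T)\ge\frac{N\ell G^2}\mu\Big(\frac{\delta\varepsilon}{32}-\frac{17\varepsilon^2}2\Big)\sum_{k=1}^K\frac1k\ge\frac{\delta\varepsilon}{64}\cdot\frac{N\ell G^2}\mu\ln(K+1).$$
This is the second summand of (ii), up to an absolute constant. □
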